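# MAXIMUM NORM CONVERGENCE OF ADAPTIVE FINITE ELEMENTS DRIVEN BY ENERGY NORM ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the standard adaptive finite element method for Poisson's equation, steered by the residual energy norm estimator, converges in the maximum norm on every three-dimensional Lipschitz polyhedron. The result holds for Lagrange elements of any fixed degree, bisection of a coloured initial mesh, right hand sides in $L_q$ with $q>12/5$, and either the maximum strategy or Dörfler's strategy with sorted indicators. Neither an angle condition nor a grading condition is imposed. The proof shows that marking itself limits the grading: below a length determined by the marking thresholds and by $q$, the mesh around a point of local mesh size $h$ is strongly graded on only $o(|\log h|)$ dyadic scales. For $L_2$ data and the maximum strategy we obtain uniform convergence along a computable subsequence. We apply the results to a state-constrained optimal control problem with fixed regularisation parameter.

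## 1. Introduction

Whether a temperature or a displacement respects a prescribed bound is a pointwise question, so a reliable numerical answer requires uniform convergence. The discrete solutions are frequently produced by the adaptive loop

$$\text{SOLVE}\to\text{ESTIMATE}\to\text{MARK}\to\text{REFINE}.$$

In its standard form the loop computes a Galerkin solution, evaluates residual indicators for the energy error, selects the elements with the largest indicators and bisects them.

In the energy norm this method is well understood. We refer to [16, 21] for plain convergence, to [2, 3] for optimal rates, and to [11, 14] for recent results on large bulk parameters and on maximum marking.

The maximum norm is a different matter. Pointwise a posteriori estimators have long been available [17, 5, 7], and they enter the error bound for state-constrained optimal control in [20]. Rösch, Siebert and Steinig [19] point out, however, that they know of no general $L_\infty$ convergence result comparable to [16, 21]. This is one of their reasons for building an estimator from $L_2$ and $H^1$ quantities only.

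The closest results known to us place conditions on the mesh. Pointwise best approximation of the gradient is proved in [8] for mildly graded meshes. Uniform Hölder bounds are proved in [10] for linear elements on non-obtuse meshes. In [9], a mild grading is enforced during refinement in order to control the $L_2$ error. Standard bisection guarantees neither property.

In this paper we show that, in three dimensions and for $f\in L_q$ with $q>12/5$, the unmodified method converges uniformly under the two most common marking strategies. The estimator need not measure the maximum norm. To our knowledge this is the first such result without a condition on the generated meshes.

The idea is to study the history of the mesh. If a tiny element is marked although the right hand side is negligible there, then the discrete solution is far from a harmonic polynomial on the larger balls around it. By unique continuation, on most of these balls either the mesh is already fine, or some relatively large element has an even larger indicator and is marked as well. The second alternative can occur only a bounded number of times per ball. Hence the mesh becomes fine on most scales, and on those scales discrete solutions inherit the regularity of harmonic functions.

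Several tools are borrowed. Hole filling is due to Widman [23], and the blow-up argument is classical [13]. Superapproximation on sharply varying meshes goes back to [6]. Counting exceptional scales by a monotone quantity is familiar from [4]. Unique continuation was used qualitatively in [12] to show that adaptive meshes for eigenvalue problems become fine. The new ingredient is the counting argument across scales and adaptive steps.

Section 2 fixes the setting and Section 3 states the theorems. Section 4 contains local estimates valid on all bisection meshes. Section 5 combines them with the marking strategy. Section 6 treats the control problem, and Section 7 lists what remains open.

## 2. Problem Setting: Continuous and Discrete Problem

**2.1. The Continuous Problem.** Let $\Omega\subset\mathbb R^3$ be a bounded, connected Lipschitz polyhedron. For $f\in L_2(\Omega)$ let $y=Sf\in H^1_0(\Omega)$ solve

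$$(\nabla y,\nabla\varphi)=(f,\varphi)\qquad\forall\varphi\in H_0^1(\Omega).$$

In view of Section 6, functions may take values in $\mathbb R^m$, with $S$ acting componentwise. We write $\|\cdot\|_D$ for the $L_2(D)$ norm and omit $D=\Omega$. All interior dihedral angles are below $2\pi$, so [15, Section 4.3] gives

$$\|Sf\|_{W^{2,5/4}(\Omega)}\le C\|f\|.\tag{2.1}$$

The tangent cones $K$ of $\Omega$ at points of $\bar\Omega$ form a finite family of connected open cones. For $K\ne\mathbb R^3$, let $\lambda_K>0$ be such that $\lambda_K(\lambda_K+1)$ is the first Dirichlet eigenvalue of the Laplace–Beltrami operator on $K\cap\mathbb S^2$. Put

$$\alpha_\Omega:=\min_K\lambda_K\in(0,1].$$

If $v\in H^1(K\cap B_R(0))$ is harmonic and vanishes on $\partial K$, separation of variables gives

$$\|\nabla v\|_{K\cap B_r(0)}\le (r/R)^{1/2+\alpha_\Omega}\|\nabla v\|_{K\cap B_R(0)},\qquad r\le R.\tag{2.2}$$

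This includes the case $K=\mathbb R^3$.

**2.2. The Discrete Problem.** Let $\mathcal T_0$ be a conforming triangulation which is **coloured**: its vertices carry four colours, and each tetrahedron has all four. Any barycentric subdivision is an example. We use the standard bisection rule of Maubach and Traxler, see [22]. The conforming refinements $\mathcal T$ of $\mathcal T_0$ are uniformly shape regular.

Write $h_T=|T|^{1/3}$, let $\omega_T$ be the union of the elements touching $T$, and set
$$h_{\mathcal T}(x)=\min\{h_T:x\in T\in\mathcal T\}.$$
The continuous piecewise affine function with value $h_{\mathcal T}(z)$ at each vertex $z$ is comparable to $h_T$ on $T$ and has a bounded gradient. As $\Omega$ is Lipschitz, this yields

$$h_{T'}\le C\big(h_T+\operatorname{dist}(T,T')\big)\qquad\forall\, T,T'\in\mathcal T.\tag{2.3}$$

Consequently there is a power of two $\Lambda_0\ge2$ with the following property: if $h_{\mathcal T}(x)\le r$, then every element meeting $B_r(x)$ lies in $B_{\Lambda_0r}(x)$. We fix

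$$\Lambda:=2\Lambda_0^2,\qquad \Gamma:=4\Lambda\Lambda_0^2.$$

For $\mathcal M\subset\mathcal T$, the module REFINE returns the coarsest conforming refinement in which all elements of $\mathcal M$ are bisected. By [22, Theorems 5.1 and 5.2], for every new element $T'$ there is $T\in\mathcal M$ with

$$h_T+\operatorname{dist}(T,T')\le Ch_{T'}.\tag{2.4}$$

Let $\mathbb Y(\mathcal T)\subset H^1_0(\Omega)$ be the Lagrange space of fixed degree $l\ge1$, and let $Y=S_{\mathcal T}f$ be the Galerkin solution. The indicators and the estimator are

$$\eta(T)^2=h_T^2\|f+\Delta Y\|_T^2+h_T\|[\![\partial_nY]\!]\|^2_{\partial T\cap\Omega},\qquad \eta^2=\eta_{\mathcal T}(f)^2=\sum_{T\in\mathcal T}\eta(T)^2.$$

We need the following standard facts [2, 3, 18], in which $C$ is independent of $f$ and $\mathcal T$. Reliability and efficiency read

$$C^{-1}\|\nabla(Sf-Y)\|^2\le\eta^2\le C\|\nabla(Sf-Y)\|^2+C\sum_T\min\{\eta(T),h_T\|f\|_T\}^2,\tag{2.5}$$

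where the minimum bounds the usual data oscillation. For every refinement $\mathcal T'$ of $\mathcal T$,

$$\eta_{\mathcal T'}(f)\le C\eta_{\mathcal T}(f).\tag{2.6}$$

For every harmonic polynomial $w$ of degree at most $l$, inverse estimates give

$$\eta(T)\le C\big(\|\nabla(Y-w)\|_{\omega_T}+h_T\|f\|_T\big).\tag{2.7}$$

Finally, Galerkin orthogonality with Lagrange and Scott–Zhang interpolation, respectively, gives

$$|(f,\varphi)-(\nabla Y,\nabla\varphi)|\le C\|D^2\varphi\|_{L_\infty}\sum_{T\cap\operatorname{supp}\varphi\neq\emptyset}h_T^{5/2}\eta(T),\qquad\varphi\in C_c^\infty(\Omega),\tag{2.8}$$

$$|(f,\varphi)-(\nabla Y,\nabla\varphi)|\le C\sum_Th_T^{1/10}\eta(T)\|D^2\varphi\|_{L_{5/4}(\omega_T)},\qquad\varphi\in H^1_0\cap W^{2,5/4}.\tag{2.9}$$

**2.3. The Adaptive Algorithm.** In step $k$ we compute $Y_k=S_{\mathcal T_k}f_k$, the indicators $\eta_k(T)$, the estimator $\eta_k$ and
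$$t_k:=\max_{T\in\mathcal T_k}\eta_k(T).$$
For Poisson's equation $f_k=f$; the dependence on $k$ is needed in Section 6. We assume $\eta_k>0$, since otherwise the loop stops with the exact solution.

We speak of **threshold marking** if $\mathcal M_k\neq\emptyset$ and there is $s_k>0$ with

$$\{T:\eta_k(T)>s_k\}\subset\mathcal M_k\subset\{T:\eta_k(T)\ge s_k\}.\tag{2.10}$$

There are two main examples.

- The **maximum strategy** with $\theta\in(0,1]$ marks all $T$ with $\eta_k(T)\ge s_k:=\theta t_k$.
- **Dörfler's strategy** with $\theta\in(0,1)$ sorts the indicators in decreasing order. It marks the shortest initial segment with $\sum_{T\in\mathcal M_k}\eta_k(T)^2\ge\theta\eta_k^2$. Here $s_k$ is the smallest marked indicator.

The mesh $\mathcal T_{k+1}$ is the output of REFINE, and we write $h_k(x)=h_{\mathcal T_k}(x)$.

## 3. Statement of the Main Results

Throughout, $2\le q\le\infty$, $\sup_k\|f_k\|_{L_q(\Omega)}\le F$ and

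$$\gamma:=\frac52-\frac3q.$$

The notation $A\lesssim B$ hides a constant that may depend on $\Omega,\mathcal T_0,l,m,q,F,\theta$ and on the Hölder exponents involved. It never depends on the step, the point or the radius.

**Theorem 3.1** (convergence in the maximum norm). *Let $f_k=f\in L_q(\Omega)$ with $q>12/5$, and let $y=Sf$. Use the maximum strategy or Dörfler's strategy, and let*

$$0<\alpha<\min\Big\{\alpha_\Omega,\ \frac12-\frac6{5q}\Big\}.\tag{3.1}$$

*Then $\eta_k\to0$, and for all $k$*

$$\|Y_k\|_{C^{0,\alpha}(\bar\Omega)}\lesssim1,\qquad\|y-Y_k\|_{L_\infty(\Omega)}\lesssim\eta_k^{\frac{2\alpha}{1+2\alpha}}.\tag{3.2}$$

For Dörfler's strategy the proof uses rate optimality in the energy norm. This is classical for small $\theta$ [3], and is proved for all $\theta\in(0,1)$ in the preprint [11].

The next theorem covers $f\in L_2(\Omega)$, at the price of passing to a subsequence.

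**Theorem 3.2** (square integrable data). *Let $f_k=f\in L_q(\Omega)$ with $q\ge2$, and use the maximum strategy. Let $0<\alpha<\min\{\alpha_\Omega,2-3/q\}$ and $\tau_k:=\min_{j\le k}t_j$. Then $\tau_k\to0$, $\eta_k\to0$ and*

$$\min_{T\in\mathcal T_k}h_T\gtrsim\tau_k^{\frac2{1+2\alpha}}.\tag{3.3}$$

*Moreover, (3.2) holds for every $k$ with $t_k=\tau_k$. In particular, it holds for the first $k$ at which $t_k$ falls below a given tolerance.*

Theorem 3.1 rests on a statement about the meshes alone.

**Definition 3.3** (coarse scales). *A **scale** is a number $2^{-i}$ with $i\in\mathbb N_0$. A scale $r$ is **$\varepsilon$-coarse** for $\mathcal T$ at $x\in\bar\Omega$ if $B_r(x)$ meets an element with $h_T>\varepsilon r$.*

Suppose a mesh is refined geometrically towards $x$, with a bounded number of elements per dyadic shell. For small $\varepsilon$, all its scales are then $\varepsilon$-coarse at $x$. Threshold marking does not produce this behaviour below a certain length.

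**Theorem 3.4** (geometry of adaptive meshes). *Use any threshold marking, and put*

$$r_k:=\min\Big\{1,\ \min_{j<k}s_j^{1/\gamma}\Big\}.$$

*For all $\varepsilon_0,\delta>0$ there is a constant $C$ with the following property. For all $k$, all $x\in\bar\Omega$ and all $\rho\in[h_k(x),r_k]$, at most*

$$\delta\log_2(1/\rho)+C$$

*scales in $[\rho,r_k]$ are $\varepsilon_0$-coarse for $\mathcal T_k$ at $x$.*

**Remark 3.5.** Let $l=1$ and $0<c\le|f|\le F$, and use the maximum strategy. Then $ch_T^{5/2}\le\eta_j(T)\le t_j$ on every $\mathcal T_j$. Taking $q=\infty$, all elements of $\mathcal T_k$ satisfy $h_T\lesssim r_k$. Only boundedly many scales above $r_k$ can therefore be coarse, and the bound of Theorem 3.4 holds for all of $[\rho,1]$.

## 4. Estimating the Local Energy

Let $\mathcal T$ be any conforming refinement of $\mathcal T_0$, let $Y=S_{\mathcal T}f$ and let $x\in\bar\Omega$. Write $B_r=B_r(x)$ and $\|\cdot\|_r=\|\cdot\|_{\Omega\cap B_r}$.

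Let $\mathbb W(r)$ be the space of harmonic polynomials of degree at most $l$ that vanish on $\partial\Omega\cap B_r$. We define the **local energy** and the **excess** by

$$\Phi(r):=\|\nabla Y\|_r,\qquad E(r):=\min_{w\in\mathbb W(r)}\|\nabla(Y-w)\|_r.$$

Both are nondecreasing in $r$, and $E\le\Phi$. We proceed as follows:

1. Prove a weak decay estimate valid on all meshes, Lemmas 4.1 and 4.2.
2. Reduce to harmonic functions on cones, Lemmas 4.3 and 4.4.
3. Show that the energy decays quickly on fine scales, and that coarse scales produce large indicators, Lemmas 4.5 and 4.6.
4. Iterate over the scales, Lemmas 4.7–4.9.

The constants in Lemmas 4.1–4.6 do not depend on $f$ or $F$.

**Lemma 4.1** (Caccioppoli inequality). *Let $h_{\mathcal T}(x)\le r$, $w\in\mathbb W(\Lambda r)$ and $v=Y-w$. Then*

$$\|\nabla v\|_r\lesssim r^{-1}\|v\|_{A}+r\|f\|_{\Lambda r},\qquad A:=\Omega\cap B_{\Lambda r}\setminus B_r.$$

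*Proof.* Take a cut-off function with values in $[0,1]$ that equals one on $B_{\Lambda_0r}$, vanishes outside $B_{2\Lambda_0r}$ and has gradient at most $1/r$. Let $\chi$ be its piecewise affine interpolant. Then $\chi=1$ on all elements meeting $B_r$, $\operatorname{supp}\chi\subset B_{\Lambda r}$ and $|\nabla\chi|\lesssim1/r$.

The degree $l$ Lagrange interpolant $\varphi$ of $\chi^2v$ belongs to $\mathbb Y(\mathcal T)$. Since $w$ is harmonic, $(\nabla v,\nabla\varphi)=(f,\varphi)$. Hence

$$\|\chi\nabla v\|^2=(f,\varphi)+(\nabla v,\nabla(\chi^2v-\varphi))-2(\chi\nabla v,v\nabla\chi).$$

On an element $T$, the second derivatives of $\chi$ and the derivatives of $v$ of order $l+1$ vanish. Equivalence of norms on polynomials gives $\|\chi\|_{L_\infty(T)}\|\nabla v\|_T\lesssim\|\chi\nabla v\|_T$. The Leibniz rule and inverse estimates therefore yield

$$\|\nabla(\chi^2v-\varphi)\|_T\lesssim h_T^l|\chi^2v|_{H^{l+1}(T)}\lesssim h_T\big(|\nabla\chi|\,\|\chi\nabla v\|_T+|\nabla\chi|^2\|v\|_T\big).$$

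We multiply this by $\|\nabla v\|_T\lesssim h_T^{-1}\|v\|_T$ and sum over $T$. In addition, Friedrichs' inequality on $B_{\Lambda r}$ gives
$$\|\varphi\|\lesssim\|\chi v\|\lesssim r\|\chi\nabla v\|+\|v\|_A.$$
Altogether,

$$\|\chi\nabla v\|^2\lesssim\big(r^{-1}\|v\|_A+r\|f\|_{\Lambda r}\big)\big(\|\chi\nabla v\|+r^{-1}\|v\|_A\big).$$

Young's inequality completes the proof. □

**Lemma 4.2** (hole filling). *There is $\beta>0$ such that, for $h_{\mathcal T}(x)\le r\le R$ and $w\in\mathbb W(R)$,*

$$\|\nabla(Y-w)\|_r\lesssim(r/R)^\beta\|\nabla(Y-w)\|_R+R\|f\|_R.$$

*Proof.* Extend $v=Y-w$ by zero to a function in $H^1(B_R)$. Let $L>\Lambda$ be a large constant and suppose $Lr\le R$.

If $B_{\Lambda r}\subset\Omega$, we may subtract from $v$ its mean over $B_{\Lambda r}\setminus B_r$ before applying Lemma 4.1. Otherwise $B_{\Lambda r}$ contains a boundary point. By the exterior cone condition, $v$ then vanishes on a fixed fraction of $B_{Lr}\setminus B_r$, provided $L$ is large.

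In both cases Lemma 4.1 and Poincaré's inequality on the annulus give

$$\|\nabla v\|_r^2\le C\big(\|\nabla v\|_{Lr}^2-\|\nabla v\|_r^2\big)+Cr^2\|f\|_R^2.$$

Thus $\|\nabla v\|_r^2\le\frac C{C+1}\|\nabla v\|^2_{Lr}+r^2\|f\|_R^2$. Iteration proves the claim. □

In two dimensions, any $\beta>0$ would already give a Hölder bound by Morrey's lemma. In three dimensions an exponent larger than $1/2$ is needed, and hole filling does not supply one.

Call $R$ **$\kappa$-conical** at $x$ if there is $x'\in\bar\Omega$ with $|x-x'|\le\kappa R$ and

$$\Omega\cap B_R(x')=(x'+K)\cap B_R(x'),$$

where $K$ is the tangent cone at $x'$.

**Lemma 4.3** (conical scales). *For $\kappa\in(0,1)$, the number of scales that are not $\kappa$-conical at $x$ is bounded independently of $x$.*

*Proof.* Consider the finitely many planes containing faces of $\Omega$. By linear algebra there are $d_0>0$ and $C_0\geq1$ with this property: any subfamily whose members all have distance at most $d\le d_0$ from $x$ has a common point within $C_0d$ of $x$.

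For all but boundedly many scales $R$, we have $R\le d_0$, and no plane has its distance from $x$ in $[\kappa R/C_0,2R]$. For such $R$, let $x'$ be a common point of the nearer planes with $|x-x'|\le\kappa R$. If there are no such planes, take $x'=x$.

Only planes through $x'$ meet $B_R(x')$. Within this ball, $\bar\Omega$ is therefore a union of closed cones with apex $x'$. The union is nonempty because it contains $x$. □

**Lemma 4.4** (blow-up). *Let $M\ge1$ and $\varepsilon_n\to0$. Consider meshes $\mathcal T_n$, data $f_n$, Galerkin solutions $Y_n$, points $x_n$, radii $r_n$, numbers $E_n>0$ and polynomials $w_n\in\mathbb W(\Gamma r_n)$, with all balls centred at $x_n$. Assume:*

- *$\Gamma r_n$ is $\Gamma^{-1}$-conical with apex $x_n'$, and $h_{\mathcal T_n}(x_n)\le r_n$;*
- *$\|\nabla(Y_n-w_n)\|_{\Gamma r_n}\le ME_n$ and $r_n\|f_n\|_{\Gamma r_n}\le\varepsilon_nE_n$;*
- *every element meeting $B_{\Gamma r_n}$ satisfies $h_T\le\varepsilon_nr_n$ or $\eta(T)\le\varepsilon_nE_n$.*

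*Translate, dilate and normalise so that $x_n'=0$, $r_n=1$ and $E_n=1$. Along a subsequence the cone $K$ is fixed, and there are constants $c_n$, zero unless $K=\mathbb R^3$, such that*

$$v_n:=Y_n-w_n-c_n\to v\quad\text{in }L_2(D),\qquad D:=K\cap B_{2\Lambda}(0).$$

*The limit $v$ is harmonic in $D$, vanishes on $\partial K\cap B_{2\Lambda}(0)$ and satisfies $\|\nabla v\|_D\le M$.*

*Proof.* The quantities $\|\nabla Y\|$, $\eta(T)$ and $r\|f\|$ scale in the same way, so the normalisation preserves the assumptions.

If $K=\mathbb R^3$, choose $c_n$ so that $v_n$ has mean zero on $D$. Otherwise extend $v_n$ by zero. In both cases Poincaré's inequality bounds $v_n$ in $H^1(B_{2\Lambda}(0))$. A subsequence converges weakly there, and strongly in $L_2$.

It remains to show that $v$ is harmonic. Let $\mathcal D_n$ be the set of elements meeting $D$. Their patches lie in $B_\Gamma(x_n)$. Hence $\sum_{\mathcal D_n}h_T^3\lesssim1$, and (2.7) gives $\sum_{\mathcal D_n}\eta(T)^2\lesssim M^2$ for large $n$. Splitting according to whether $h_T\le\varepsilon_n$, we find

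$$\sum_{\mathcal D_n}h_T^{5/2}\eta(T)\le\varepsilon_n\sum_{\mathcal D_n}h_T^{3/2}\eta(T)+\varepsilon_n^{1/2}\sum_{\mathcal D_n}h_T^3\lesssim M\varepsilon_n+\varepsilon_n^{1/2}.$$

Since $w_n$ is harmonic, (2.8) yields $(\nabla v_n,\nabla\varphi)\to0$ for every $\varphi\in C_c^\infty(D)$. □

We now draw two conclusions from this compactness.

**Lemma 4.5** (decay of the energy). *For $0<\alpha<\alpha_\Omega$ there are a scale $\kappa\le\Gamma^{-1}$ and a number $\varepsilon>0$ with the following property. Suppose that $R$ is $\kappa$-conical, that $h_{\mathcal T}(x)\le\kappa R$, and that*

$$\text{every }T\text{ meeting }B_R\text{ satisfies }\ h_T\le\varepsilon R\ \text{ or }\ \eta(T)\le\varepsilon\Phi(R).\tag{4.1}$$

*Then*

$$\Phi(\kappa R)\le\kappa^{1/2+\alpha}\Phi(R)+\varepsilon^{-1}R\|f\|_R.$$

*Proof.* Fix $\kappa$, and suppose that there are counterexamples for a sequence $\varepsilon_n\to0$. Since $\Phi_n(\kappa R_n)\le\Phi_n(R_n)$, they satisfy $\Phi_n(R_n)>0$ and $R_n\|f_n\|_{R_n}\le\varepsilon_n\Phi_n(R_n)$. Lemma 4.4 therefore applies with $r_n=R_n/\Gamma$, $w_n=0$, $E_n=\Phi_n(R_n)$, $M=1$ and $\Gamma\varepsilon_n$ in place of $\varepsilon_n$.

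Put $\sigma=\kappa\Gamma\le1$ and $D'=K\cap B_{2\Lambda\sigma}(0)$. After normalisation $|x_n|\le\sigma$, so $B_{\Lambda\sigma}(x_n)\subset B_{2\Lambda\sigma}(0)$. Let $c$ be the mean of $v$ over $D'$ if $K=\mathbb R^3$, and $c=0$ otherwise.

Apply Lemma 4.1 with $w=c_n+c$, then Poincaré's inequality, then (2.2). This gives

$$\limsup_n\Phi_n(\sigma)\lesssim\sigma^{-1}\|v-c\|_{D'}\lesssim\|\nabla v\|_{D'}\lesssim\kappa^{1/2+\alpha_\Omega},$$

with constants independent of $\kappa$. If $\kappa$ was chosen small enough, this contradicts $\Phi_n(\sigma)>\kappa^{1/2+\alpha}$. □

**Lemma 4.6** (coarse scales produce large indicators). *For $\varepsilon_0>0$ and $M\ge1$ there is $\varepsilon\in(0,1)$ with the following property. Suppose that $r\ge h_{\mathcal T}(x)$ is $\varepsilon_0$-coarse, that $\Gamma r$ is $\Gamma^{-1}$-conical, and that*

$$0<E(\Gamma r)\le ME(r),\qquad r\|f\|_{\Gamma r}\le\varepsilon E(r).$$

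*Then some element $T$ meeting $B_{\Gamma r}$ satisfies $h_T>\varepsilon r$ and $\eta(T)>\varepsilon E(r)$.*

*Proof.* Suppose that there are counterexamples for $\varepsilon_n\to0$. Apply Lemma 4.4 with $E_n$ the excess at $r_n$, and with $w_n$ realising the excess at $\Gamma r_n$.

After normalisation, an element with $h_T>\varepsilon_0$ meets $B_2(0)$. By shape regularity, its intersection with $D$ contains a ball whose radius is bounded below. Along a further subsequence, all $v_n$ are thus polynomials of degree at most $l$ on one fixed ball in $D$. The same is then true of $v$.

The function $v$ is analytic and $D$ is connected. Hence $v$ is a harmonic polynomial of degree at most $l$ on all of $D$, and it vanishes on $\partial K\cap B_{2\Lambda}(0)$. It follows that $w_n+c_n+v\in\mathbb W(\Lambda)\subset\mathbb W(1)$. Lemma 4.1 now gives

$$1=E_n\le\|\nabla(v_n-v)\|_1\lesssim\|v_n-v\|_D+\varepsilon_n\to0,$$

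which is a contradiction. □

From here on we use $\|f\|_{L_q}\le F$. Hölder's inequality gives

$$R\|f\|_R\lesssim R^\gamma.\tag{4.2}$$

For the rest of this section, fix $0<\alpha<\min\{\alpha_\Omega,\gamma-\frac12\}$, and take $\kappa$ and $\varepsilon$ from Lemma 4.5.

**Lemma 4.7** (iteration). *Let $R_0$ be a scale, let $R_i=\kappa^iR_0$, and suppose $h_{\mathcal T}(x)\le R_n$. If (4.1) fails for at most $b$ of the radii $R_0,\dots,R_{n-1}$, then*

$$\Phi(R_n)\lesssim\kappa^{-2b}R_n^{1/2+\alpha}\big(R_0^{-1/2-\alpha}\Phi(R_0)+1\big).$$

*Proof.* Put $a_i=R_i^{-1/2-\alpha}\Phi(R_i)$. Monotonicity of $\Phi$ always gives $a_{i+1}\le\kappa^{-2}a_i$.

If $R_i$ is $\kappa$-conical and satisfies (4.1), then Lemma 4.5 and (4.2) give
$$a_{i+1}\le a_i+CR_i^{\gamma-1/2-\alpha}.$$
The last terms have a bounded sum. By Lemma 4.3, at most $b+C$ indices remain. □

**Lemma 4.8** (bound by the largest indicator). *With $t=\max_T\eta(T)$,*

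$$\Phi(r)\lesssim r^{1/2+\alpha}+t\quad\text{for }r\ge h_{\mathcal T}(x),\qquad\|\nabla Sf\|_r\lesssim r^{1/2+\alpha}\quad\text{for }r>0.$$

*Proof.* Both bounds are clear for $r\ge1$. For $r<1$, put $R_i=\kappa^i$ and let $n$ be the largest index with $R_n\ge r$. Condition (4.1) holds whenever $\Phi(R_i)\ge t/\varepsilon$.

If this is so for all $i<n$, apply Lemma 4.7 with $b=0$. Otherwise let $i<n$ be the last index with $\Phi(R_i)<t/\varepsilon$. Apply Lemma 4.7 with $b=0$, starting from $R_{i+1}$ and using $\Phi(R_{i+1})<t/\varepsilon$. This proves the first bound.

For the second, apply the first on a sequence of uniform refinements. There $t\to0$ and $Y\to Sf$ in $H^1_0(\Omega)$. □

**Lemma 4.9** (from local energy to the maximum norm). *We have $\|Sf\|_{C^{0,\alpha}(\bar\Omega)}\lesssim1$. If $\Phi(r)\lesssim r^{1/2+\alpha}$ for all $x\in\bar\Omega$ and all $r\ge h_{\mathcal T}(x)$, then also $\|Y\|_{C^{0,\alpha}(\bar\Omega)}\lesssim1$. Every $e\in H^1_0(\Omega)$ with $\|e\|_{C^{0,\alpha}(\bar\Omega)}\lesssim1$ satisfies*

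$$\|e\|_{L_\infty(\Omega)}\lesssim\|\nabla e\|^{\frac{2\alpha}{1+2\alpha}}.\tag{4.3}$$

*Proof.* Let $h=h_{\mathcal T}(x)$. By (2.3) there is $c>0$ such that all elements meeting $B_{ch}$ have size comparable to $h$. For $r\le ch$, an inverse estimate gives

$$\Phi(r)\lesssim(r/h)^{3/2}\Phi(\Lambda_0h)\lesssim r^{1/2+\alpha}.$$

For $ch\le r\le h$ we use monotonicity. Morrey's lemma [13], applied to the zero extensions of $Y$ and $Sf$, yields both Hölder bounds.

Averaging the zero extension of $e$ over a ball of radius $\rho$ gives
$$\|e\|_{L_\infty}\lesssim\rho^\alpha+\rho^{-1/2}\|e\|_{L_6}.$$
Sobolev's inequality and optimisation in $\rho$ prove (4.3). □

## 5. Estimating $\|y-Y_k\|_{L_\infty(\Omega)}$

We now use the way in which the meshes are generated. First we count the coarse scales. Then we compare the thresholds with the estimator, and finally we combine the two. An index $j$ on $E$ or $\Phi$ refers to $Y_j$.

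**5.1. Proof of Theorem 3.4.** Write $\Gamma=2^g$, and choose $M\ge2$ so large that

$$\frac{2g\gamma}{\log_2M}\le\delta.$$

Let $\varepsilon$ be given by Lemma 4.6 for $\varepsilon_0$ and $M$.

Fix $x$ and $r$ for a moment. Consider all simplices $T$ with $h_T>\varepsilon r$ that meet $B_{\Gamma r}(x)$ and belong to some conforming refinement $\mathcal T$ with $h_{\mathcal T}(x)\le r$. They lie in $B_{\Lambda_0\Gamma r}(x)$, so they come from boundedly many generations. Simplices of the same generation have disjoint interiors. Their number is therefore at most an integer $J=J(\varepsilon)\ge1$, independent of $x$ and $r$.

**1st part: choosing $2J$ steps.** Suppose $h_{j+1}(x)<h_j(x)$. Then the element realising $h_{j+1}(x)$ is new. By (2.4) there is $T_j\in\mathcal M_j$ with

$$h_{T_j}+\operatorname{dist}(x,T_j)\lesssim h_{j+1}(x).$$

By (2.3), this implies $h_j(x)\le C_0h_{j+1}(x)$.

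If there are fewer than $2J$ such steps $j<k$, then $h_0(x)\le C_0^{2J}\rho$. In that case $\log_2(1/\rho)$ is bounded and the theorem is trivial.

Otherwise let $\mathcal J$ consist of the last $2J$ such steps. There is $\rho_1=C_1\rho$, with $C_1\ge1$ depending on $J$, such that

$$h_j(x)\le\rho_1,\qquad\omega_{T_j}\subset B_{\rho_1}(x)\qquad\forall j\in\mathcal J.$$

**2nd part: the excess dominates the threshold.** Let $N\ge\Gamma$, and let $\mathcal I$ be the set of scales in $[N\rho_1,r_k/N]$. Take $j\in\mathcal J$ and $r\in\mathcal I$, and let $w$ realise $E_j(r)$. From (2.10), (2.7), Lemma 4.2 and (4.2) we obtain

$$s_j\le\eta_j(T_j)\lesssim\|\nabla(Y_j-w)\|_{\rho_1}+\rho_1\|f_j\|_{\rho_1}\lesssim N^{-\beta}E_j(r)+r^\gamma.$$

The constants are independent of $N$. By the definition of $r_k$, we have $r^\gamma\le N^{-\gamma}s_j$. We can thus fix $N$, depending on $\varepsilon$, so large that

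$$r\|f_j\|_{\Gamma r}\le s_j\le\varepsilon E_j(r)\qquad\forall j\in\mathcal J,\ r\in\mathcal I.\tag{5.1}$$

**3rd part: few scales violate the doubling condition.** Call a pair $(j,r)\in\mathcal J\times\mathcal I$ *exceptional* if $E_j(\Gamma r)>ME_j(r)$.

The function $E_j$ is nondecreasing and bounded by a constant $C_2\ge1$. By (5.1), it satisfies $E_j\ge s_j\ge\rho^\gamma$ on $\mathcal I$. Telescoping gives

$$\sum_{r\in\mathcal I}\log_2\frac{E_j(\Gamma r)}{E_j(r)}\le g\log_2(C_2\rho^{-\gamma}).$$

The total number of exceptional pairs is therefore at most

$$2J\,\frac{g\log_2(C_2\rho^{-\gamma})}{\log_2M}\le J\big(\delta\log_2(1/\rho)+C\big).\tag{5.2}$$

**4th part: a scale that stays coarse is often exceptional.** Let $r\in\mathcal I$ be $\varepsilon_0$-coarse for $\mathcal T_k$, and let $\Gamma r$ be $\Gamma^{-1}$-conical. Then $r$ is also $\varepsilon_0$-coarse for every earlier mesh.

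Suppose that $(j,r)$ is not exceptional. Lemma 4.6 and (5.1) provide $T_j'\in\mathcal T_j$ meeting $B_{\Gamma r}(x)$ with

$$h_{T_j'}>\varepsilon r,\qquad\eta_j(T_j')>\varepsilon E_j(r)\ge s_j.$$

By (2.10), this element is marked and bisected in step $j$. It belongs to no later mesh, so different steps give different simplices $T'_j$. By the definition of $J$, there are at most $J$ such steps. Hence $(j,r)$ is exceptional for at least $J$ of the $2J$ steps in $\mathcal J$.

Comparing with (5.2), there are at most $\delta\log_2(1/\rho)+C$ such scales $r$. Only boundedly many scales in $[\rho,r_k]$ lie outside $\mathcal I$. By Lemma 4.3, only boundedly many violate the conical condition. This completes the proof. □

**5.2. Proof of Theorem 3.2.** We need two auxiliary results. The first compares the estimator with the largest indicator.

**Lemma 5.1** (estimator and largest indicator). *On every mesh, $\eta\lesssim t^{2/5}$, where $t=\max_T\eta(T)$.*

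*Proof.* Let $e=Sf-Y$. Galerkin orthogonality gives $\|\nabla e\|^2=(\nabla e,\nabla Sf)$. By (2.9), (2.1) and Hölder's inequality,

$$\|\nabla e\|^2\lesssim\Big(\sum_Th_T^{1/2}\eta(T)^5\Big)^{1/5}\le\Big(\sum_Th_T^3\eta(T)^{20}\Big)^{1/30}\Big(\sum_T\eta(T)^2\Big)^{1/6}\lesssim t^{2/3}\eta^{1/3}.$$

The last sum in (2.5) is at most

$$t^{4/5}\sum_T(h_T\|f\|_T)^{6/5}\le t^{4/5}|\Omega|^{2/5}\|f\|^{6/5}.$$

Hence $\eta^2\lesssim t^{2/3}\eta^{1/3}+t^{4/5}$, and Young's inequality gives the claim. □

**Lemma 5.2** (smallest element). *Use the maximum strategy with possibly varying data $f_k$, and let $0<\alpha<\min\{\alpha_\Omega,\gamma-\frac12\}$. Then (3.3) holds and $\tau_k\to0$.*

*Proof.* Let $T\in\mathcal M_j$ and $x\in T$. Choose $C_0\ge1$ with $\omega_T\subset B_{C_0h_T}(x)$. Put $r=c\,t_j^{2/(1+2\alpha)}$. Since $t_j\lesssim1$, we have $r\le1$ for small $c\in(0,1]$.

Suppose $C_0h_T\le r$. Then (2.7), Lemma 4.2, (4.2) and Lemma 4.8 give

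$$\theta t_j\le\eta_j(T)\lesssim(h_T/r)^\beta\Phi_j(r)+r^\gamma\lesssim(h_T/r)^\beta t_j+c^{1/2+\alpha}t_j,$$

with constants independent of $c$. Fixing $c$ small enough, we obtain $h_T\gtrsim r$. This is also true if $C_0h_T>r$. Now (2.4) proves (3.3).

If $\tau_k$ were bounded away from zero, (3.3) would admit only finitely many meshes. This is impossible, because every step bisects an element. □

*Proof of Theorem 3.2.* Lemma 5.2 gives (3.3) and $\tau_k\to0$. By (2.6) and Lemma 5.1, $\eta_k\lesssim\tau_k^{2/5}\to0$.

If $t_k=\tau_k$, then (3.3) shows that $t_k\lesssim r^{1/2+\alpha}$ for every $r\ge h_k(x)$. Lemma 4.8 thus gives $\Phi_k(r)\lesssim r^{1/2+\alpha}$. Lemma 4.9 and (2.5) yield (3.2). □

**5.3. Proof of Theorem 3.1.** We first isolate what is needed from the marking strategy.

**Proposition 5.3** (uniform Hölder bound). *Let $q>12/5$, let $(f_k)$ be bounded in $L_q(\Omega)$, and use a threshold marking with*

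$$\eta_k\lesssim s_j^{2/5}\qquad\text{for all }j<k.\tag{5.3}$$

*Then $\|Y_k\|_{C^{0,\alpha}(\bar\Omega)}\lesssim1$ for every $\alpha$ satisfying (3.1).*

*Proof.* Choose $\alpha'>\alpha$ that also satisfies (3.1). This means $\alpha'<\alpha_\Omega$ and $\frac12+\alpha'<\frac25\gamma$. From (5.3) and $\eta_k\lesssim1$ we get

$$\eta_k\lesssim r_k^{2\gamma/5}\le r_k^{1/2+\alpha'}.$$

Let $R_0$ be the largest scale not exceeding $r_k$. For $r\ge R_0$, Lemma 4.8 and (2.5) give

$$\Phi_k(r)\lesssim\|\nabla Sf_k\|_r+\eta_k\lesssim r^{1/2+\alpha'}.\tag{5.4}$$

Now let $h_k(x)\le r<R_0$. Take $\kappa$ and $\varepsilon$ from Lemma 4.5 for the exponent $\alpha'$. Let $n$ be the largest index with $R_n=\kappa^nR_0\ge r$.

Condition (4.1) holds at every scale that is not $\varepsilon$-coarse. We apply Theorem 3.4 with

$$\varepsilon_0=\varepsilon,\qquad\rho=r,\qquad\delta=\frac{\alpha'-\alpha}{2\log_2(1/\kappa)}.$$

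It shows that (4.1) fails for at most $b\le\delta\log_2(1/r)+C$ of the radii $R_i$. Hence $\kappa^{-2b}\lesssim r^{\alpha-\alpha'}$. Lemma 4.7 and (5.4) give

$$\Phi_k(r)\le\Phi_k(R_n)\lesssim r^{\alpha-\alpha'}R_n^{1/2+\alpha'}\lesssim r^{1/2+\alpha}.$$

Together with (5.4) and $\Phi_k\lesssim1$, this is the hypothesis of Lemma 4.9. □

*Proof of Theorem 3.1.* By (2.6), condition (5.3) follows once we know that $\eta_j\lesssim s_j^{2/5}$.

For the maximum strategy this is Lemma 5.1, and $\eta_k\to0$ was shown in Theorem 3.2.

For Dörfler's strategy we use two known results. First, $y\in W^{2,5/4}(\Omega)$ and $f\in L_2(\Omega)$ imply that there are bisection meshes with $O(n)$ elements on which the energy error plus oscillation is $O(n^{-1/3})$, see [1, 18]. Second, Dörfler marking with sets of minimal cardinality attains every such rate ([3] for small $\theta$, [11] for all $\theta\in(0,1)$). Thus

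$$\eta_j\lesssim(\#\mathcal T_j)^{-1/3}\to0.$$

Removing the last marked element violates the bulk criterion, and all unmarked indicators are at most $s_j$. Therefore

$$(1-\theta)\eta_j^2\le s_j^2\,\#\mathcal T_j\lesssim s_j^2\eta_j^{-3}.$$

This gives $\eta_j\lesssim s_j^{2/5}$.

Proposition 5.3 now yields the first bound in (3.2). The second follows from Lemma 4.9 and (2.5). □

## 6. Application to State-Constrained Optimal Control

Eliminating the virtual control from the regularised problem of [19] leads to

$$\min_{a\le u\le b}\ \frac12\|Su-y_d\|^2+\frac\nu2\|u\|^2+\frac\mu2\|(y_c-Su)^+\|^2.$$

Here $\nu>0$, the bounds $a<b$ may be infinite, and $\mu>0$ is a fixed penalty parameter. We replace $S$ by $S_k=S_{\mathcal T_k}$ and leave the control and the virtual control undiscretised. Define

$$\Pi(p)=\max\{a,\min\{b,-p/\nu\}\},\qquad G(y)=y-y_d-\mu(y_c-y)^+.$$

Both problems are strictly convex. Their optimality systems are

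$$(\bar y,\bar p)=Sf,\qquad f=(\bar u,G(\bar y)),\qquad \bar u=\Pi(\bar p),$$

$$(\bar Y_k,\bar P_k)=S_kf_k,\qquad f_k=(\bar U_k,G(\bar Y_k)),\qquad \bar U_k=\Pi(\bar P_k).$$

This is the setting of Section 2 with $m=2$. The squared indicator is the sum of the squared energy indicators of the state and the adjoint state.

**Corollary 6.1** (uniform convergence of states and controls). *Let $y_d,y_c\in L_q(\Omega)$ with $12/5<q\le6$, let $\alpha$ satisfy (3.1), and use the maximum strategy. Then*

$$\|\bar y-\bar Y_k\|_{L_\infty(\Omega)}+\|\bar p-\bar P_k\|_{L_\infty(\Omega)}+\|\bar u-\bar U_k\|_{L_\infty(\Omega)}\le C\eta_k^{\frac{2\alpha}{1+2\alpha}}\to0.$$

*The constant depends on the data, including $\nu$ and $\mu$.*

*Proof.* The slope of $G$ lies in $[1,1+\mu]$. The projection property of $\Pi$ gives
$$\nu\|\bar u-\bar U_k\|^2\le(\bar p-\bar P_k,\bar U_k-\bar u).$$
We insert
$$\bar p-\bar P_k=S\big(G(\bar y)-G(\bar Y_k)\big)+(S-S_k)G(\bar Y_k)$$
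and use that $S$ is self-adjoint. The result is

$$\begin{aligned}\nu\|\bar u-\bar U_k\|^2+\|\bar y-\bar Y_k\|^2\le{}&\|(S-S_k)G(\bar Y_k)\|\,\|\bar u-\bar U_k\|\\&+(1+\mu)\|\bar y-\bar Y_k\|\,\|(S-S_k)\bar U_k\|.\end{aligned}$$

The same argument applies with the two problems interchanged. By Young's inequality and (2.5),

$$\|f-f_k\|\lesssim\min\{\|(S-S_k)f_k\|,\ \|(S-S_k)f\|\}\lesssim\min\{\eta_k,\ \eta_{\mathcal T_k}(f)\}.\tag{6.1}$$

In particular, $(f_k)$ is bounded in $L_2$. Thus $(\bar Y_k,\bar P_k)$ is bounded in $H^1_0\hookrightarrow L_6$, and so $(f_k)$ is bounded in $L_q$.

By linearity and (2.7), $|\eta_k-\eta_{\mathcal T_k}(f)|\lesssim\|f-f_k\|$. With (6.1), this shows that $\eta_k$ and $\eta_{\mathcal T_k}(f)$ are comparable. Now (2.6) and Lemma 5.1 give
$$\eta_k\lesssim\eta_j\lesssim t_j^{2/5}\qquad\text{for }j\le k.$$
This proves (5.3), and Lemma 5.2 gives $\eta_k\to0$.

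By Proposition 5.3 and Lemma 4.9, the difference $Sf-S_kf_k$ is bounded in $C^{0,\alpha}(\bar\Omega)$. By (6.1) and (2.5), its energy norm is $\lesssim\eta_k$. The claim follows from (4.3) and the Lipschitz continuity of $\Pi$. □

## 7. Conclusion & Outlook

For Poisson's equation on three-dimensional Lipschitz polyhedra with data in $L_q$, $q>12/5$, the standard energy-driven loop converges uniformly under maximum marking and sorted Dörfler marking. The mesh regularity needed for this is produced by the marking strategy itself.

The analysis has four limitations.

- It needs threshold marking with energy indicators. It does not cover the arbitrary additional refinement allowed in [16, 21], or loops steered by pointwise estimators.
- For $2\le q\le12/5$, uniform convergence is proved only for the maximum strategy and only along the subsequence of Theorem 3.2.
- The rate in (3.2) comes from interpolation and is not claimed to be optimal.
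- Corollary 6.1 keeps the regularisation parameter fixed. As $\mu\to\infty$ the multipliers are in general bounded only as measures, which lies outside the scope of Theorem 3.4.

## References

[1] P. Binev, W. Dahmen, R. DeVore, and P. Petrushev. Approximation classes for adaptive methods. *Serdica Math. J.*, 28:391–416, 2002.

[2] C. Carstensen, M. Feischl, M. Page, and D. Praetorius. Axioms of adaptivity. *Comput. Math. Appl.*, 67:1195–1253, 2014.

[3] J.M. Cascón, C. Kreuzer, R.H. Nochetto, and K.G. Siebert. Quasi-optimal convergence rate for an adaptive finite element method. *SIAM J. Numer. Anal.*, 46:2524–2550, 2008.

[4] J. Cheeger and A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. *Invent. Math.*, 191:321–339, 2013.

[5] E. Dari, R.G. Durán, and C. Padra. Maximum norm error estimators for three-dimensional elliptic problems. *SIAM J. Numer. Anal.*, 37:683–700, 2000.

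[6] A. Demlow, J. Guzmán, and A.H. Schatz. Local energy estimates for the finite element method on sharply varying grids. *Math. Comp.*, 80:1–9, 2011.

[7] A. Demlow and N. Kopteva. Maximum-norm a posteriori error estimates for singularly perturbed elliptic reaction-diffusion problems. *Numer. Math.*, 133:707–742, 2016.

[8] A. Demlow, D. Leykekhman, A.H. Schatz, and L.B. Wahlbin. Best approximation property in the $W^1_\infty$ norm for finite element methods on graded meshes. *Math. Comp.*, 81:743–764, 2012.

[9] A. Demlow and R. Stevenson. Convergence and quasi-optimality of an adaptive finite element method for controlling $L_2$ errors. *Numer. Math.*, 117:185–218, 2011.

[10] L. Diening, T. Scharle, and E. Süli. Uniform Hölder-norm bounds for finite element approximations of second-order elliptic equations. *IMA J. Numer. Anal.*, 41, 2021. arXiv:2004.09341.

[11] L. Diening and J. Storn. Optimal AFEM convergence for any bulk parameter smaller than one. arXiv:2610.39719, 2026.

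[12] E.M. Garau, P. Morin, and C. Zuppa. Convergence of adaptive finite element methods for eigenvalue problems. *Math. Models Methods Appl. Sci.*, 19:721–747, 2009.

[13] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press, 1983.

[14] Y. Li. Rate optimality of AFEM with maximum marking. arXiv:2611.03387, 2026.

[15] V. Maz'ya and J. Rossmann. *Elliptic Equations in Polyhedral Domains*. American Mathematical Society, 2010.

[16] P. Morin, K.G. Siebert, and A. Veeser. A basic convergence result for conforming adaptive finite elements. *Math. Models Methods Appl. Sci.*, 18:707–737, 2008.

[17] R.H. Nochetto. Pointwise a posteriori error estimates for elliptic problems on highly graded meshes. *Math. Comp.*, 64:1–22, 1995.

[18] R.H. Nochetto, K.G. Siebert, and A. Veeser. Theory of adaptive finite element methods: An introduction. In *Multiscale, Nonlinear and Adaptive Approximation*, pages 409–542. Springer, 2009.

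[19] A. Rösch, K.G. Siebert, and S. Steinig. Reliable a posteriori error estimation for state-constrained optimal control. *Comput. Optim. Appl.*, 68, 2017.

[20] A. Rösch and D. Wachsmuth. A-posteriori error estimates for optimal control problems with state and control constraints. *Numer. Math.*, 120:733–762, 2012.

[21] K.G. Siebert. A convergence proof for adaptive finite elements without lower bound. *IMA J. Numer. Anal.*, 31:947–970, 2011.

[22] R. Stevenson. The completion of locally refined simplicial partitions created by bisection. *Math. Comp.*, 77:227–241, 2008.

[23] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 5:299–308, 1971.
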